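\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\kO}{\mathsf{O}}
\newcommand{\kI}{\mathsf{I}}
\newcommand{\kT}{\mathsf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}

\title{\Large\textbf{On the Algebraic Degree of Shortest Dubins Paths\\
Through Three Consecutive Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the shortest Dubins path that joins two configurations
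through a midpoint with free heading. With no assumption on the distances, an
optimal heading can be found among finitely many explicit headings and the
roots of one polynomial for each of $18$ path types. We give such polynomials,
of degrees $4$, $6$, $8$ and $16$, and prove that the degrees are minimal: each
type is optimal on an open set of instances, and each polynomial has full
symmetric Galois group for generic data. Consequently, the optimal heading has
a closed form in elementary functions only for the types $LSLSL$ and $RSRSR$.
When the midpoint is at least four turning radii from both endpoints, we also
tighten the nonzero error bounds of Sadeghi and Smith for their approximate
heading, and give an iteration whose path after $\nu$ steps is within
$1.2\,(0.22)^{2^{\nu+1}}$ turning radii of the optimal length.
\end{abstract}

\section{Introduction}\label{sec:intro}
Fixed-wing aircraft and other vehicles that cannot stop or reverse are often
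routed using the model of Dubins~\cite{dubins}. The state is a position $(x,y)$
together with a heading $\alpha$, and it evolves according to
\[
\dot x=\cos\alpha,\qquad \dot y=\sin\alpha,\qquad |\dot\alpha|\le 1/R_{\min}.
\]
A shortest path between two such configurations is available in closed form.

This paper concerns the next case, in which the path must also visit one point
whose heading is free. The problem arises whenever a point is inserted into a
tour, or one heading of a tour is re-optimized. Sadeghi and Smith~\cite{ss}
studied it for points at least $4R_{\min}$ apart. They derived trigonometric
equations for the optimal heading, bounded the error of an approximate heading
by $\pi/9$, $\pi/5$ or $11\pi/36$ according to the path type, and gave an
iterative method, with no rate of convergence. They reported that they had not
found a closed-form solution, and they left paths with $CCC$ parts for future
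work.

\emph{Related work:}
Ma and Casta\~n\'on~\cite{ma} treat the variant with a free final heading.
Goaoc, Kim and Lazard~\cite{gkl} reduce the problem on a sequence of points,
spaced at least $4R_{\min}$ apart, to a family of convex programs. For three
points at spacing at least $2R_{\min}$ with all headings free, Rathinam and
Khargonekar~\cite{rk} use $O(\log(1/\varepsilon))$ bisection steps.

The closest work is that of Chen and Shima~\cite{cs}, who remove the distance
assumption. They obtain $18$ path types and a stationarity condition common to
all of them, and convert the condition into polynomials of degree up to $20$.
Later methods are geometric~\cite{pda} or use non-smooth numerical
optimization~\cite{pbf}. To our knowledge, no earlier work determines the least
possible degrees or rules out a closed form. Galois theory has been used to rule
out closed forms for other geometric optimization problems by Bajaj~\cite{bajaj}
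and by De Carufel \emph{et al.}~\cite{decarufel}.

\emph{Contributions:}
We determine the exact algebraic degree of the optimal heading for every path
type. First, we lower the largest degree to $16$, in a statement that covers all
instances, including degenerate ones (Theorem~\ref{thm:candidates}). We then
prove the main result, Theorem~\ref{thm:main}: no type can be omitted and no
degree can be lowered. For the $16$ types other than $LSLSL$ and $RSRSR$, this
remains true when radicals and all elementary functions are allowed. In
particular, the closed form sought in~\cite{ss} does not exist, even for points
that are arbitrarily far apart. Finally, suppose that the midpoint is at least
$4R_{\min}$ from both endpoints. We reduce the three bounds of~\cite{ss} from
$20^\circ$, $36^\circ$ and $55^\circ$ to less than $9.8^\circ$, $32.3^\circ$ and
$32.3^\circ$. We also give an iteration whose excess length is below
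$0.06R_{\min}$ at the start, and below $4\cdot10^{-11}R_{\min}$ after three
steps.

Section~\ref{sec:prelim} lists the known results that we use, and
Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:algebra}
contains the polynomials and the proof that their degrees are minimal.
Section~\ref{sec:algorithm} gives the approximation and the iteration. Two proofs
are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}
We scale so that $R_{\min}=1$, and write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and
$n(\alpha)=(-\sin\alpha,\cos\alpha)$. The left and right turning circles of a
configuration $(\x,\alpha)$ have centers $\x\pm n(\alpha)$. The letter $S$
denotes a line segment, and $C$ a unit-radius arc that turns left ($L$) or right
($R$). We use three facts about shortest paths.
\begin{itemize}
\item[(F1)] Shortest paths between two configurations exist. Each has the form
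$CSC$ or $CCC$, where pieces may have length zero and every arc is shorter than
$2\pi$. If it is $CCC$ with positive lengths $v,w,t$, then $\pi<w$ and
$v,t\le w$ \cite{dubins,bsbl}.
\item[(F2)] If the two positions are at least $4$ apart, then there is a
shortest path of the form $CSC$ \cite{bsbl,gkl}.
\item[(F3)] Let a point lie neither on the heading line nor on the turning
circles of a configuration. The shortest path from the configuration to the
point, with free final heading, is unique. If the point is outside both circles,
the path is $CS$ and turns toward the side of the point. If the point is inside
the right circle, the path is $LR$, with lengths $0<v<\pi<w<2\pi$ \cite{bb}.
\end{itemize}
Let $\Sym_N$ and $\Alt_N$ be the symmetric and alternating groups. We also use
two facts from algebra.
\begin{itemize}
\item[(F4)] (Uniform position.) A generic line meets an irreducible complex
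plane curve of degree $N\ge2$ in $N$ distinct points. Their Galois group, over
the field of rational functions of the line, is $\Sym_N$
\cite[Ch.~III, \S1]{acgh}.
\item[(F5)] (Specialization.) Let the coefficients of a polynomial of degree $N$
be polynomials in some parameters, over $\mathbb R$ or $\mathbb C$. Restrict the
parameters to an affine subspace, possibly a point. If the restricted polynomial
has $N$ distinct roots, then its Galois group, as a permutation group, is a
subgroup of the original one \cite{vdw}.
\end{itemize}

\section{Problem Formulation}\label{sec:formulation}
\subsection{Three-Point Dubins Path}
\begin{problem}[Three-point Dubins path]\label{prob}
The data are configurations $X_i=(\x_i,\alpha_i)$ and $X_f=(\x_f,\alpha_f)$ and a
point $\x_m$. Find a heading $\alpha$ that minimizes the length of a shortest
Dubins path from $X_i$ through $(\x_m,\alpha)$ to $X_f$.
\end{problem}
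We place $\x_m$ at the origin. No distance condition is imposed until
Section~\ref{sec:algorithm}. By (F1), any sequence of shortest paths with bounded
lengths has a subsequence with a fixed word and convergent piece lengths. Hence
the Dubins distance is lower semicontinuous, and an optimal heading exists.

The parts of a path before and after $\x_m$ are its two \emph{legs}. A $CSC$ or
$CCC$ leg is \emph{regular} if its three pieces have positive length. A first
leg that ends with a left turn has one of three \emph{kinds}: $\kO=LSL$ (outer
tangent), $\kI=RSL$ (inner tangent), or $\kT=LRL$ (three turns). For a second leg
that begins with a left turn, the words are reversed. A \emph{type} consists of a
turning direction at $\x_m$ and a pair of kinds. These are the $18$ types
of~\cite{cs}.

Two symmetries shorten the discussion. Reflecting the instance exchanges $L$ and
$R$, so we write all formulas for a left turn at $\x_m$. Reflecting in the
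$y$-axis and reversing time exchanges the two legs, preserves $L$ and $R$, and
sends $\alpha$ to $-\alpha$.

\subsection{Properties of the Legs}
Fix a type, and let $A$ and $B$ be the centers of its first and last arcs.
Define
\begin{gather*}
p_1=-A\cdot e(\alpha),\quad r_1=1-A\cdot n(\alpha),\qquad
p_2=B\cdot e(\alpha),\quad r_2=1-B\cdot n(\alpha),\\
D_j=p_j^2+r_j^2,\qquad E_j=D_j(16-D_j).
\end{gather*}
The middle circle has center $n(\alpha)$, and
$n(\alpha)-A=p_1e(\alpha)+r_1n(\alpha)$. Put $k_j=0$ if leg $j$ has kind $\kO$,
and $k_j=2$ if it has kind $\kI$. Let $t_j$ be the length of its arc at $\x_m$.
Let $s_j$ be the length of its segment or, for kind $\kT$, let $w_j$ be the
length of its middle arc. Finally, set
\[
u_j=\cos t_j\quad(\text{kinds }\kO,\kI),\qquad
u_j=\frac{\cos(t_j-w_j/2)}{\cos(w_j/2)}\quad(\text{kind }\kT).
\]
For $CSC$ legs, the derivative in the next lemma appears in~\cite{gkl}. The
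resulting condition $u_1=u_2$ is the stationarity condition of~\cite{cs}.

\begin{lemma}[Variation of a leg]\label{lem:leg}
Let leg $j$ have $s_j>0$ or $\pi<w_j<2\pi$. Its piece lengths extend, locally
uniquely, to analytic functions of $\alpha$ and of the instance, and
\begin{align}
p_j\sin t_j+r_j\cos t_j&=k_j &&(\text{kinds }\kO,\kI),\label{eq:cs}\\
u_j^2E_j&=16p_j^2 &&(\text{kind }\kT).\label{eq:ccc}
\end{align}
The derivative of the length with respect to $\alpha$ is $1-u_1$ for the first
leg and $-(1-u_2)$ for the second. If $t_1=0$, then $dt_1/d\alpha>0$.
\end{lemma}
\begin{proof}
By symmetry take $j=1$. Drop the index and put $\varphi=\alpha-t$. For kinds
$\kO$ and $\kI$,
\[
n(\alpha)-A=s\,e(\varphi)+k\,n(\varphi).
\]
The component along $n(\varphi)$ is \eqref{eq:cs}. The Jacobian in $(s,\varphi)$
is $s\ne0$, so the implicit function theorem applies. Differentiation gives
$s'-k\varphi'=-\cos t$ and $s\varphi'=-\sin t$. The first arc has derivative
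$(1-k)\varphi'$, and $t'=1-\varphi'$. So the length has derivative $1-\cos t$,
and $t'=1$ when $t=0$.

For kind $\kT$, put $\psi=\varphi+w$. Then
\[
n(\alpha)-A=2n(\varphi)-2n(\psi)=4\sin(w/2)\,e(\varphi+w/2).
\]
Thus $p=4\sin(w/2)\cos(t-w/2)$ and $D=16\sin^2(w/2)$, which gives
\eqref{eq:ccc}. The Jacobian in $(\varphi,\psi)$ is nonzero because $\sin w\ne0$.
Differentiation gives $e(\alpha)=2\varphi'e(\varphi)-2\psi'e(\psi)$, and the
component along $e(\varphi+w/2)$ yields $w'=-u/2$. The length is $\alpha+2w$ plus
a constant, so its derivative is $1-u$. When $t=0$ we get $\varphi'=1/2$, and so
$t'=1/2$.
\end{proof}
Note that $u_j<1$ if $0<t_j<2\pi$ for kinds $\kO$ and $\kI$, and if $0<t_j<w_j$
for kind $\kT$. By (F1), a regular shortest leg therefore has $u_j\le1$, and
equality is possible only for kind $\kT$.

\section{Optimal Heading and Algebraic Geometry}\label{sec:algebra}
In this section we derive one polynomial for each type, and then show that its
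degree cannot be reduced.

\subsection{Optimality Condition}
Let $W=p_1r_2-p_2r_1$. Table~\ref{tab} assigns a function $P(\alpha)$ and an
integer $N$ to each type. In a row with two types, the formula is for the first,
and the second is obtained by exchanging the indices $1$ and $2$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lllr@{}}
\toprule
Kinds & Types & $P$ & $N$\\
\midrule
$\kO\kO$ & $LSLSL$ & $W$ & 4\\
$\kO\kI$, $\kI\kO$ & $LSLSR$, $RSLSL$ & $W^2-4D_1$ & 8\\
$\kI\kI$ & $RSLSR$ & $W^2-4(p_1-p_2)^2-4(r_1-r_2)^2$ & 8\\
$\kT\kO$, $\kO\kT$ & $LRLSL$, $LSLRL$ & $16p_1^2D_2-p_2^2E_1$ & 8\\
$\kT\kI$, $\kI\kT$ & $LRLSR$, $RSLRL$ &
 $\big(16p_1^2D_2+(4-p_2^2)E_1\big)^2-256\,p_1^2r_2^2E_1$ & 16\\
$\kT\kT$ & $LRLRL$ & $p_1^2E_2-p_2^2E_1$ & 6\\
\bottomrule
\end{tabular}
\caption{The nine types that turn left at $\x_m$. The other nine are their
mirror images.}\label{tab}
\end{table}

Put $a_1=|A|$ and $a_2=|B|$. Then $D_j=a_j^2-1+2r_j$ and
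$p_j^2=a_j^2-(1-r_j)^2$, so $D_j$ and $E_j-4p_j^2$ are affine in $r_j$. It
follows that $P$ is a trigonometric polynomial of order at most $N/2$. For
$\kT\kT$, write $P=p_1^2(E_2-4p_2^2)-p_2^2(E_1-4p_1^2)$ to see this. Hence $P=0$
is a polynomial equation of degree at most $N$ in $z=e^{i\alpha}$, or
equivalently in $\xi=\tan(\alpha/2)$. If $A,B\ne0$, then $W$ has order exactly
$2$ and $p_2^2E_1$ has order exactly $4$. In that case $P$ has order exactly
$N/2$ in every row except possibly the last.

Degenerate paths need separate candidates. Call a heading \emph{special} if one
of the following holds for the instance or for its mirror image.
\begin{itemize}
\item[(S1)] There is a first or second leg with at most two pieces.
\item[(S2)] With $A$ the left center of $X_i$, either $E_1=16p_1^2$, or $A\ne0$
and $p_1=0$.
\item[(S3)] There are two regular $CSC$ legs that turn left at $\x_m$ and have
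$t_1+t_2=2\pi$.
\end{itemize}
There is a bounded number of special headings, and their direction vectors are
found with square roots. In (S1), a first leg of the form $CS$, $SC$ or $CC$
requires, respectively,
\[
A\cdot n(\alpha)=\pm1,\qquad
\pm n(\alpha)\cdot n(\alpha_i)=\x_i\cdot n(\alpha_i)\pm1,\qquad
\pm2A\cdot n(\alpha)=|A|^2-3.
\]
Each equation has at most two solutions. In (S2), $E_1-16p_1^2$ is quadratic in
$A\cdot n(\alpha)$ with leading coefficient $12$, and it equals $15$ if $A=0$. In
(S3), the two segments have a common direction $\varphi$, and
$B-A=(s_1+s_2)e(\varphi)+(k_1-k_2)n(\varphi)$ with $s_1+s_2>0$. This determines
$\varphi$, and then $n(\alpha)\cdot n(\varphi)=A\cdot n(\varphi)+k_1$.

\begin{theorem}[Candidate headings]\label{thm:candidates}
In every instance of Problem~\ref{prob}, each optimal heading is special or is a
zero of the function $P$ of its type. At least one optimal heading is special or
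is a zero of a function $P$ that does not vanish identically.
\end{theorem}
\begin{proof}
Take an optimal path whose heading is not special. Its legs are regular, so by
Lemma~\ref{lem:leg} it lies in an analytic family of feasible paths, and the
derivative of the length vanishes. Reflect so that the first leg ends with a left
turn. If the second leg began with a right turn, the derivative would be
$(1-u_1)+(1-u_2)$. This would force $u_1=1$ and kind $\kT$, so (S2) would hold.
Hence both legs turn left at $\x_m$, and $u_1=u_2=:u$.

Suppose both legs are $CSC$. Then $t_1=t_2=:t$, since (S3) fails. Cramer's rule
applied to \eqref{eq:cs} gives
\[
W\sin t=k_1r_2-k_2r_1,\qquad W\cos t=k_2p_1-k_1p_2,
\]
and the first three rows of the table follow. For the remaining rows, eliminate
$\sin t_2$ from \eqref{eq:cs}. The result is
\[
D_2u^2=p_2^2\quad(\text{kind }\kO),\qquad
D_2u^2+4-p_2^2=4r_2u\quad(\text{kind }\kI).
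\]
Multiply both equations by $E_1$, square the second, and use $u^2E_1=16p_1^2$.
This gives the rows $\kT\kO$ and $\kT\kI$. The row $\kT\kT$ follows from
\eqref{eq:ccc} for the two legs.

It remains to treat the case $P\equiv0$. If $A=0$, then $p_1=0$ and $r_1=D_1=1$.
The first leg is then not of kind $\kI$, which needs $D_1=s_1^2+4$, and $P$ is a
nonzero multiple of a power of $p_2$ or of $p_2^2-4$. The case $B=0$ is
symmetric. So $P\equiv0$ requires $A=B=0$ or the kinds $\kT\kT$. In both cases
$u_1^2\equiv u_2^2$ along the family, and so $u_1\equiv\pm u_2$ by analyticity.

If $u_1\equiv-u_2\not\equiv0$, then $A\ne0$, and $u_1=0$ at the optimum. Thus
$p_1=0$, contrary to the failure of (S2). Hence $u_1\equiv u_2$, and all paths of
the family are optimal. Increase $\alpha$ for as long as the family stays
regular. This must end, because the total signed turn of the first leg grows at
unit rate while its length is bounded. A limit path at the end is optimal. It is
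not regular, since otherwise (F1) and Lemma~\ref{lem:leg} would continue the
family. Its heading therefore satisfies (S1).
\end{proof}
Problem~\ref{prob} is thus solved exactly by evaluating the two-point Dubins
lengths at finitely many headings.

\subsection{Minimality of the Degrees}
We first say what a closed form is. A \emph{formula of degree $d$} on an open set
of instances is a finite sequence of complex-valued analytic functions on that
set. Each function is a constant or a coordinate of the instance, or it arises
from earlier functions in one of these ways:
\begin{itemize}
\item by an arithmetic operation, an exponential or a logarithm;
\item as a root of a nonzero polynomial of degree at most $d$ whose coefficients
are earlier functions.
\end{itemize}
The value of the formula is its last function. Formulas of degree $1$ already
include all radicals and all trigonometric and inverse trigonometric functions.
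Allowing finitely many sign tests would not affect the theorem below, because
their outcomes are constant on a smaller open set.

\begin{theorem}[Exact degree of the optimal heading]\label{thm:main}
Fix any of the $18$ types, with $P$ and $N$ as in Table~\ref{tab}.
\begin{enumerate}
\item There is a nonempty open set $\mathcal U$ of instances in which every
optimal path has regular legs and is of this type. For the eight $CSCSC$ types,
$\mathcal U$ can be chosen so that all pairwise distances exceed any given
number.
\item With the four coordinates of $A$ and $B$ as indeterminates, the polynomial
$(1+\xi^2)^{N/2}P$ in $\xi$ has degree $N$ and Galois group $\Sym_N$ over
$\mathbb R(A,B)$. In particular, it is irreducible.
\item If the type is neither $LSLSL$ nor $RSRSR$, then no formula of degree less
than $N$ gives an optimal heading throughout a nonempty open subset of
$\mathcal U$.
\end{enumerate}
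\end{theorem}
For the two excluded types the equation is a quartic, so it is solvable by
radicals. Part (i) is proved in the Appendix. The idea for part (ii) is that
\eqref{eq:cs} for the second leg is \emph{linear} in $B$. The candidate paths are
therefore the points where a fixed plane curve meets a variable line.

\begin{proof}[Proof of (ii) when some leg is $CSC$]
By symmetry, let the second leg have kind $\kO$ or $\kI$. By (F5) it is enough to
fix $A=(-2,0)$ and find $N$ distinct roots with group $\Sym_N$ over
$\mathbb C(B)$. Put
\[
t=t_2,\qquad \tau=e^{it},\qquad u=\cos t,\qquad \omega=z\tau,\qquad U=u-k_2,
\]
and regard these quantities as complex. Equation \eqref{eq:cs} for the second leg
reads $B\cdot n(\alpha+t)=U$, that is,
\begin{equation}\label{eq:line}
b_1\omega+b_2\omega^{-1}-U=0,
\end{equation}
where $b_1,b_2$ are independent linear forms in $B$. The first leg imposes
\eqref{eq:cs} with $t_1=t$, or \eqref{eq:ccc} with $u_1=u$. This defines a curve
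in $(z,\tau)$ that does not depend on $B$. Let $\Gamma$ be its smooth projective
model, and let
\[
\Lambda=(\omega:\omega^{-1}:U):\Gamma\to\mathbb P^2 .
\]
In each case we check that $\Gamma$ is irreducible and count the poles of the
left side of \eqref{eq:line} for generic $B$. We also find a point $o$ that is
alone in its $\Lambda$-fiber and at which $1/U$ is a local coordinate.

\emph{Case (a): the first leg has kind $\kO$ or $\kI$.} The equation is
$2\sin(\alpha-t)=u-k_1$. With $\eta=z/\tau$, the curve is given by
\[
\tau+\tau^{-1}=2u,\qquad \eta-\eta^{-1}=i(u-k_1).
\]
These double covers of the $u$-line branch over the disjoint sets $\{\pm1\}$ and
$\{k_1\pm2\}$, so $\Gamma$ is irreducible. Over $u=\infty$ there are four
unramified points, with $(\eta,\tau)\in\{0,\infty\}^2$. At these points
$\omega=\eta\tau^2$ has orders $\pm3$ and $\pm1$. So there are $3+3+1+1=8$ poles,
counted with multiplicity. Let $o$ be the point $(\infty,\infty)$. It is the only
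preimage of $(1:0:0)$. Near $o$ we have $\tau=2u(1+O(u^{-2}))$ and
$\eta=i(u-k_1)(1+O(u^{-2}))$, and hence
\begin{equation}\label{eq:expa}
\omega=4i\big(U^3+(3k_2-k_1)U^2+O(U)\big).
\end{equation}

\emph{Case (b): the first leg has kind $\kT$.} The equation is
$u^2E_1=64\cos^2\alpha$, where
\[
E_1=(5-4\sin\alpha)(11+4\sin\alpha),\qquad
64\cos^2\alpha-E_1=3(1+4\sin\alpha)(3-4\sin\alpha).
\]
The function field is obtained from $\mathbb C(z)$ by adjoining the square roots
of these two functions. Each has four simple zeros in $z$, and they share none.
So $\Gamma$ is an irreducible fourfold cover of the $z$-line. Over each of
$z=0,\infty$ there are four unramified points. At these points $u=\pm2$, and
$\omega$ has a simple zero or pole. Over each zero $z_1,\dots,z_4$ of $E_1$ there
are two points, with $\tau=0$ and $\tau=\infty$. There $u$ has a simple pole, and
$\omega$ has a simple zero or pole. So there are $8+8=16$ poles. Let $o$ be the
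point over $z_1$ with $\tau=\infty$. It is the only preimage of $(2z_1:0:1)$. Near
$o$ we have $z=z_1+O(u^{-2})$, and hence
\begin{equation}\label{eq:expb}
\omega=2z_1\big(U+k_2+O(U^{-1})\big).
\end{equation}

\emph{The degree of $\Lambda$.} Let $Y=\Lambda(\Gamma)$. Since $o$ is alone in
its fiber, the fiber through a point near $o$ lies entirely near $o$. Two points
of such a fiber satisfy $(\tilde\omega,\tilde U)=\pm(\omega,U)$, and the plus sign
makes them equal. So $\Lambda:\Gamma\to Y$ has degree at most $2$, and degree $2$
requires $\omega$ to be an odd function of $U$. By \eqref{eq:expa} and
\eqref{eq:expb}, this can happen only for $\kO\kO$ and $\kT\kO$. For these kinds
the involution $(z,\tau)\mapsto(z,-\tau)$ preserves $\Gamma$ and $\Lambda$, so the
degree is $2$ and $Y$ is birational to the quotient. In every case, $z$ is a
nonconstant rational function on $Y$. Dividing the number of poles by the degree
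of $\Lambda$ gives $\deg Y=N$.

By (F4), the line \eqref{eq:line} meets $Y$ in $N$ points whose group over
$\mathbb C(B)$ is $\Sym_N$. The eliminations in the proof of
Theorem~\ref{thm:candidates} are valid over $\mathbb C$, so the values of $z$ at
these points are zeros of $P$. If two of the values were equal, double
transitivity would make them all equal. Then $z$ would agree at any two generic
points of $Y$, and so be constant. Hence the values are $N$ distinct roots. They
are all the roots, because $P\not\equiv0$.
\end{proof}

\begin{proof}[Proof of (ii) for $\kT\kT$]
We use (F5) three times.

First take $A=(-2,0)$ and $B=(0,2)$. With $\sigma=\cos\alpha+\sin\alpha$,
\[
P=-12(\cos\alpha-\sin\alpha)(4\sigma^2-13\sigma+4).
\]
One of the numbers $(13\pm\sqrt{105})/8$ lies in $(0,\sqrt2)$, and the other
exceeds $\sqrt2$. So there are six distinct roots $\xi$, of which exactly four
are real. Thus the generic polynomial is separable of degree $6$, and complex
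conjugation gives a transposition.

Next take generic real $A,B$ that are not parallel, with $|A|>5$ and $1<|B|<3$.
For real $\alpha$ we have $E_1<0<E_2$, and $p_1,p_2$ do not vanish together.
Hence $P>0$, and conjugation gives a permutation with no fixed root.

Finally, work over $\mathbb C(y)$ with $A=(-2,0)$ and $B=(-iy,y)$. Then
$p_2^2=-y^2z^2$ and $D_2=1-2yz$, and $z^3P=zQ$, where
\[
Q=(z^2+1)^2(15-28yz)+y^2z^4(39-24\sin\alpha).
\]
This is a polynomial of degree $5$ in $z$, with $Q(0)=15$. As a quadratic in $y$
it has coprime coefficients. Up to a square in $\mathbb C(z)$, its discriminant
is $199+360\sin\alpha-784\sin^2\alpha$. This quadratic in $\sin\alpha$ has
distinct roots different from $\pm1$, so it has simple zeros in $z$ and is not a
square. By Gauss's lemma, $Q$ is irreducible in $\mathbb C[y,z]$, and hence over
$\mathbb C(y)$. Its group therefore contains a $5$-cycle.

A group on six points with a $5$-cycle and a fixed-point-free element is doubly
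transitive. If it also contains a transposition, it is $\Sym_6$.
\end{proof}

Part (iii) follows by a classical argument in the style of Liouville
(see~\cite{khov}), which we include.

\begin{proof}[Proof of (iii)]
Suppose that such a formula has value $\alpha$, and append $e^{i\alpha}$ to it.
Use $(A,B,\alpha_i,\alpha_f)$ as coordinates on the instances. The original
coordinates are obtained from these by exponentials and arithmetic. Restrict to a
ball on which the $N$ roots $z$ are distinct analytic functions. The optimal paths
are regular and of the given type, so $u_1=u_2$. Loops as in (S3) do not occur on
the set $\mathcal U$ constructed in the Appendix. The proof of
Theorem~\ref{thm:candidates} therefore shows that $e^{i\alpha}$ is one of the $N$
roots.

The formula defines a tower of fields of meromorphic functions. It starts at
$\mathbb C(A,B,\alpha_i,\alpha_f)$, and each field is closed under partial
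differentiation. By (ii), the group of the roots over the first field contains
$\Alt_N$. We show that each step $K\subset K(\theta)$ preserves this property.

If $\theta$ is transcendental over $K$, the group does not change. So let
$\theta$ be algebraic of degree $d$. If $d<N$, the new group has index less than
$N$ in the old one. Since $N\ge6$, the group $\Alt_N$ has no proper subgroup of
index less than $N$, so it is contained in the new group. If $\theta=\log f$, then
$\theta-\operatorname{Tr}(\theta)/d$ has zero derivatives, so $\theta\in K$. If
$\theta=\exp f$, then $\theta^d/\operatorname{Norm}(\theta)$ has zero
derivatives, so $\theta^d\in K$ and the extension is cyclic. The new group then
contains the commutator subgroup of the old one, which is $\Alt_N$.

Thus the group over the top field is transitive on the roots. This is
impossible, because that field contains a root.
\end{proof}

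\section{Three-Point Dubins Algorithm}\label{sec:algorithm}
By Theorem~\ref{thm:main}, six of the eight $CSCSC$ types have no closed form. We
now show that they can still be approximated very quickly. Throughout this
section we assume
\begin{equation}\label{eq:sep}
|\x_i-\x_m|\ge4,\qquad |\x_f-\x_m|\ge4 .
\end{equation}
No condition on $|\x_i-\x_f|$ is needed. Now $a_1,a_2\ge3$, and by (F2) each
optimal heading is attained by a path with $CSC$ legs. The equality of the two
arcs in the next lemma is known~\cite{gkl,ma}. What we need in addition is the
bound $T$. The proof is in the Appendix.

\begin{lemma}[Length of the middle arc]\label{lem:arc}
Under \eqref{eq:sep}, in an optimal path with $CSC$ legs, the two arcs at $\x_m$
have the same direction and a common length $t^*\le T:=3\pi/4$. For a left turn,
the two segments have directions $\theta_A+\gamma_1(t^*)$ and
$\theta_B-\gamma_2(t^*)$, where $\theta_A$ and $\theta_B$ are the directions of
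$-A$ and $B$, and
\[
\gamma_j(t)=\arcsin\frac{\cos t-k_j}{a_j}.
\]
\end{lemma}

\subsection{Approximation Method}
Let $f(t)=2t+\gamma_1(t)+\gamma_2(t)$, and let $\Delta\in[-\pi/2,3\pi/2)$ be
congruent to $\theta_B-\theta_A$ modulo $2\pi$.

\begin{lemma}[Derivative bounds]\label{lem:der}
If $a_1,a_2\ge3$, then on $[0,T]$ we have $-0.547\le\gamma_j'\le0$ and
$|\gamma_j''|\le1/\sqrt8$. Hence $f'\ge0.9$ and $|f''|\le1/\sqrt2$.
\end{lemma}
\begin{proof}
Drop the index. Put $u=\cos t\ge-1/\sqrt2$ and $y=(a^2-(u-k)^2)^{-1/2}$. Then
$0<y\le y_0:=((1+u)(5-u))^{-1/2}$, and
\[
0\le-\gamma'=y\sin t\le\sqrt{\frac{1-u}{5-u}}<0.547,\qquad
-\gamma''=uy+(k-u)(1-u^2)y^3 .
\]
If $k=0$, then $|\gamma''|=|u|(a^2-1)y^3\le(a^2-1)^{-1/2}\le1/\sqrt8$.

If $k=2$, the expression for $-\gamma''$ is convex in $y\in[0,y_0]$. Its values
at the two ends are $0$ and $2(1+u)^{1/2}(5-u)^{-3/2}\le1/\sqrt8$, which gives the
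upper bound. For $u\ge0$ it is nonnegative. For $u<0$ we have
$(2-u)(1-u^2)\ge1$, so it is at least $y^3-y/\sqrt2>-1/4$.
\end{proof}

Since $f(0)\ge-2\arcsin\frac13>-\pi/2$ and $f(T)<3\pi/2$, the two lemmas show that
$t^*$ is the unique solution in $[0,T]$ of
\begin{equation}\label{eq:scalar}
f(t)=\Delta ,
\end{equation}
and that the optimal heading is
\begin{equation}\label{eq:heading}
\alpha^*=\bar\alpha+\tfrac12\big(\gamma_1(t^*)-\gamma_2(t^*)\big),\qquad
\bar\alpha=\theta_A+\Delta/2 .
\end{equation}
Equation \eqref{eq:scalar} is a one-variable form of the system
in~\cite[Prop.~IV.2]{ss}. The bisector $\bar\alpha$ is the approximate heading
of~\cite{ss}, oriented according to the middle turn.

\begin{proposition}[Error of the bisector heading]\label{prop:err}
Under \eqref{eq:sep}, an optimal $CSCSC$ path satisfies
$|\alpha^*-\bar\alpha|\le\zeta$, where
\begin{enumerate}
\item $\zeta=\frac12\arcsin\frac13$ for $LSLSL$ and $RSRSR$, and this constant is
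best possible;
\item $\zeta=\frac\pi8+\frac12\arcsin\frac13$ for the other six types.
\end{enumerate}
\end{proposition}
\begin{proof}
The addition formula for the sine gives
\begin{equation}\label{eq:id}
\arcsin\frac{2-\cos T}{3}=\frac\pi4+\arcsin\frac13 .
\end{equation}
So $|\gamma_j|\le\arcsin\frac13$ for kind $\kO$, and
$|\gamma_j|\le\frac\pi4+\arcsin\frac13$ for kind $\kI$. By \eqref{eq:heading},
this proves both bounds unless $\gamma_1$ and $\gamma_2$ have opposite signs.
Opposite signs require different kinds and $\cos t^*>0$. In that case
$|\gamma_1-\gamma_2|\le\arcsin\frac23+\arcsin\frac13$, and
$\arcsin\frac23<\frac\pi4$.

For sharpness in (i), use the construction in the proof of
Theorem~\ref{thm:main}(i) with $X_i=((-4,0),-\pi/2)$, for which $a_1=3$. It gives
optimal $LSLSL$ paths with $a_2$ arbitrarily large and $t^*$ arbitrarily small.
Then $\gamma_1\to\arcsin\frac13$ and $\gamma_2\to0$.
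\end{proof}

\subsection{Iterative Method}
For each of the eight $CSCSC$ types, proceed as follows.
\begin{enumerate}
\item Discard the type unless $f(0)\le\Delta\le f(T)$.
\item Set $t^{(0)}=T\,(\Delta-f(0))/(f(T)-f(0))$.
\item Let $t^{(l+1)}$ be the point of $[0,T]$ nearest to
$t^{(l)}-(f(t^{(l)})-\Delta)/f'(t^{(l)})$, for $0\le l<\nu$.
\item Compute $\alpha^{(\nu)}$ from \eqref{eq:heading}, with $t^{(\nu)}$ in place
of $t^*$.
\end{enumerate}
For each resulting heading, compute the two shortest Dubins legs. Return the
shortest of these paths.

\begin{theorem}[Uniform quadratic convergence]\label{thm:newton}
Assume \eqref{eq:sep}, and let $\nu\ge0$. The type of an optimal $CSCSC$ path is
not discarded, and for this type
$|\alpha^{(\nu)}-\alpha^*|\le0.7\,(0.22)^{2^\nu}$. The returned path exceeds the
optimal length by at most $1.2\,(0.22)^{2^{\nu+1}}$.
\end{theorem}
\begin{proof}
The type is kept because of \eqref{eq:scalar}. Let $\epsilon_l=|t^{(l)}-t^*|$.
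By Lemma~\ref{lem:der} and the error bound for linear interpolation,
$|f(t^{(0)})-\Delta|\le T^2/(8\sqrt2)<0.491$. Hence $\epsilon_0\le0.55$.
Projection onto $[0,T]$ does not increase the error, so Taylor's theorem gives
\[
\epsilon_{l+1}\le\frac{1/\sqrt2}{2\cdot0.9}\,\epsilon_l^2\le0.4\,\epsilon_l^2 .
\]
Therefore $\epsilon_\nu\le2.5\,(0.22)^{2^\nu}$. The bound on the heading follows
from $|\gamma_1'-\gamma_2'|\le0.547$.

For the length, deform the two optimal legs as in the proof of
Lemma~\ref{lem:arc}. By \eqref{eq:family}, the signed arcs $t_1,t_2$ are Lipschitz
functions of $\alpha$ with constant $(1-1/\sqrt3)^{-1}<2.4$. So the deformation
is defined for $|\alpha-\alpha^*|\le0.16$. Its length has derivative
$g(t_1)-g(t_2)$, where $g$ is $1$-Lipschitz, and this derivative vanishes at
$\alpha^*$. Thus some feasible path with heading $\alpha^{(\nu)}$ has excess length
at most $2.4\,|\alpha^{(\nu)}-\alpha^*|^2\le1.2\,(0.22)^{2^{\nu+1}}$. The returned
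path is no longer than this one.
\end{proof}
An additive error $\varepsilon$ therefore costs $O(\log\log(1/\varepsilon))$
arithmetic operations and evaluations of elementary functions, uniformly over the
instances that satisfy \eqref{eq:sep}.

\section{Conclusion and Future Work}
For each of the $18$ three-point path types, we have found the algebraic degree
and the Galois group of the optimal heading. Only $LSLSL$ and $RSRSR$ admit a
closed form. Under the distance condition \eqref{eq:sep}, three Newton steps per
type determine the optimal length to within $4\cdot10^{-11}R_{\min}$ in exact
arithmetic. We have not found the best constant in
Proposition~\ref{prop:err}(ii). It also remains open whether an iteration with a
uniform rate exists when the midpoint is close to an endpoint.

\section*{Appendix: Proof of Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We join two legs that are optimal with a free heading at $\x_m$, and then bend
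the path slightly.

\emph{Step 1: one leg.} By (F3), we can choose $X_i$ so that the unique shortest
path $\Pi$ from $X_i$ to the origin, with free heading, is $LS$, $RS$ or $LR$,
according as the required kind is $\kO$, $\kI$ or $\kT$. Rotate so that $\Pi$
arrives with heading $0$. Let $F_1(x)$ be the Dubins distance from $X_i$ to the
origin with heading $x$. Then $0$ is the only minimizer of $F_1$ modulo $2\pi$.

Regard $\Pi$ as a leg of the required kind with $t_1=0$. For small $x>0$,
Lemma~\ref{lem:leg} gives a regular leg of that kind. Its length $G_1(x)$
satisfies
\[
G_1(0)=F_1(0),\qquad G_1'(0)=0,\qquad G_1'(x)>0 .
\]
We claim that it is the only shortest leg for all small $x>0$. Take shortest legs
for a sequence $x\downarrow0$. Pass to a subsequence with a fixed word and
convergent piece lengths. Since $F_1(x)\le G_1(x)\to F_1(0)$, the limit is $\Pi$.

If $\Pi$ is $CS$, the word is that of $\Pi$ followed by an arc whose length tends
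to $0$. By the mirror image of Lemma~\ref{lem:leg}, a final right turn would give
$x\le0$. So the final turn is left.

If $\Pi$ is $LR$ with lengths $v<\pi<w$, the word is $LRL$, $RLR$ or $LSR$. The
word $RLR$ with a positive first arc violates (F1), because its middle arc tends
to $v<\pi$. With a zero first arc it is a case of $LSR$. An $LSR$ leg requires
$|A+n(x)|\ge2$. But $A+n(0)=2n(w)$, so $|A+n(x)|^2$ has value $4$ and derivative
$4\sin w<0$ at $x=0$. This excludes $LSR$, and the word is $LRL$.

In both cases the local uniqueness in Lemma~\ref{lem:leg} proves the claim.

\emph{Step 2: two legs.} By the symmetry between the legs, choose $X_f$ so that
the distance $F_2(y)$ from the origin with heading $-y$ to $X_f$ has the same
properties, for the required second kind. Let $\delta_0>0$ be such that both
claims hold on $(0,\delta_0]$, with $G_j'>0$ and with arcs at $\x_m$ shorter than
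$\pi$. Rotate $X_f$ about the origin by a small angle $\delta>0$. The objective
becomes
\[
F_1(\alpha)+F_2(\delta-\alpha).
\]
Its minimum is at most $F_1(0)+G_2(\delta)$. By lower semicontinuity and the
uniqueness of the minimizer of $F_1$, all optimal headings tend to $0$ with
$\delta$. Fix $\delta<\delta_0/2$ so small that they satisfy
$|\alpha|<\delta_0/2$.

In this range a heading $\alpha<0$ is worse than $0$, since $F_1(\alpha)>F_1(0)$
and $G_2(\delta-\alpha)>G_2(\delta)$. In the same way, $\alpha>\delta$ is worse
than $\delta$. On $[0,\delta]$ the derivative $G_1'(\alpha)-G_2'(\delta-\alpha)$
is negative at $0$ and positive at $\delta$. So every optimal heading lies in
$(0,\delta)$. Hence every optimal path is regular and of the required type, and
it has $t_1,t_2<\pi$. For $CSCSC$ types, taking both segments long makes all three
distances as large as we wish.

\emph{Step 3: openness.} Suppose that a sequence of instances converges to this
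one, and that each has an optimal path without the properties just listed. By
Lemma~\ref{lem:leg}, a regular path persists under perturbation. So the upper
limit of the optimal lengths is at most the optimal length of the limit instance.
Pass to a subsequence with fixed words, convergent headings and convergent piece
lengths. Its limit is an optimal path of the limit instance. Hence the words are
the required ones, all six limiting lengths are positive, and the limits of
$t_1,t_2$ are less than $\pi$. The same then holds far along the subsequence,
which is a contradiction. Thus a neighborhood $\mathcal U$ of the instance has the
required property. Moreover, $t_1+t_2<2\pi$ for all optimal paths of instances in
$\mathcal U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
In this proof the arcs at $\x_m$ are signed, with left turns positive. Put
$g(t)=\operatorname{sgn}(t)(1-\cos t)$, so that $g'(t)=\sin|t|$.

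\emph{Step 1: a family through each leg.} Consider a first leg $CSC$ with last
arc $t$. Let its segment have length $s$ and direction $\varphi$. Let its first
arc have length $v$, center $A$ and sign $\epsilon$, where $\epsilon=1$ for $L$
and $\epsilon=-1$ for $R$. The segment lies on the line
$\{\mathbf y:\mathbf y\cdot n(\varphi)=h\}$ with $h=-g(t)$, and
\[
A\cdot n(\varphi)=h+\epsilon,\qquad \ell:=-A\cdot e(\varphi)=s+\sin|t| .
\]
Both turning centers of $X_i$ have norm at least $3$. Therefore
\begin{equation}\label{eq:ell}
\ell^2=|A|^2-(h+\epsilon)^2\ge9-(2-\cos t)^2=(1+\cos t)(5-\cos t)\ge3\sin^2t .
\end{equation}
It follows that $s\ge0$ holds exactly when $\ell\ge0$, that is, when
$\varphi=\theta_A+\arcsin((h+\epsilon)/|A|)$. Together with its counterpart for
the second leg, this gives the directions stated in the lemma.

Now let $h$ range over $[-2,2]$, and continue $\varphi$ and $v$ continuously from
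the given leg. We have $d\varphi/dh=1/\ell$ and $dv/dh=\epsilon/\ell$. If $v$
reaches $0$, the line is the heading line of $X_i$, which is tangent to both
turning circles. From there we continue with the other circle, on which $v$ grows
again. On either circle, $J(h)=v+\ell$ satisfies $J'(h)=-h/\ell$. So $J$ decreases
as $h$ moves away from $0$.

Setting $h=-g(t)$ gives a continuous family of feasible legs, for
$t\in[-2\pi,2\pi]$, that contains the given leg. The heading at $\x_m$ is
$\alpha_1(t)=\varphi+t$, and the length is $\mathcal L_1(t)=J(h)+|t|-\sin|t|$. The
second leg lies in a symmetric family. Apart from finitely many $t$,
\begin{equation}\label{eq:family}
\alpha_1'=m_1,\qquad \alpha_2'=-m_2,\qquad \mathcal L_j'=g\,m_j,\qquad
m_j=1-\frac{\sin|t|}{\ell_j}\in\Big[1-\frac1{\sqrt3},\,1+\frac1{\sqrt3}\Big].
\end{equation}
For $|t|\le T$, \eqref{eq:ell} and \eqref{eq:id} also give
\begin{equation}\label{eq:m0}
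m_j(t)\ge m_0(t):=1-\frac{\sin|t|}{\sqrt{9-(2-\cos t)^2}},\qquad
\int_0^Tm_0=T-\frac\pi4=\frac\pi2 .
\end{equation}

\emph{Step 2: stationarity.} Take the families through the two legs of an optimal
path, whose arcs are $t_1,t_2\in(-2\pi,2\pi)$. By \eqref{eq:family}, the total
length is a $C^1$ function of the common heading, with derivative
$g(t_1)-g(t_2)$. So $g(t_1)=g(t_2)$. Either $t_1=t_2$, or the arcs have the same
sign and $|t_1|+|t_2|=2\pi$.

\emph{Step 3: a competitor.} Put $H=\alpha_1-\alpha_2$,
$\mathcal L=\mathcal L_1+\mathcal L_2$ and $M=m_1+m_2$. Then $H'=M$ and
$\mathcal L'=gM$. The two legs with parameter $t$ form a feasible path whenever
$H(t)\in2\pi\mathbb Z$. Some multiple of $2\pi$ lies within $\pi$ of $H(0)$. By
\eqref{eq:m0}, it equals $H(\hat t)$ for some $|\hat t|\le T$. Suppose
$\hat t\ge0$, the other case being symmetric. From
$\int_0^{\hat t}M\le\pi=\int_0^T2m_0$ and the monotonicity of $g$ on $[0,T]$ we get
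\[
\int_0^{\hat t}g\,(M-2m_0)\le g(\hat t)\int_0^{\hat t}(M-2m_0)
\le g(\hat t)\int_{\hat t}^T2m_0\le\int_{\hat t}^T2g\,m_0 .
\]
Hence the optimal length is at most
$\mathcal L(\hat t)\le\Psi:=\mathcal L(0)+\int_0^T2g\,m_0$.

On the other hand, \eqref{eq:family} and \eqref{eq:m0} give $\mathcal L(t)>\Psi$
whenever $|t|>T$. This excludes $t_1=t_2$ with $|t_1|>T$. If the arcs have the
same sign and $|t_1|+|t_2|=2\pi$, then both legs have the same $h$, and the length
is $J_1(h)+J_2(h)+2\pi$. Moving $h$ away from $0$ to $\mp2$ shows that this is at
least $\mathcal L(\pm\pi)>\Psi$. So this case is excluded too, and $t_1=t_2$ with
$|t_1|\le T$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{dubins} L.~E. Dubins, ``On curves of minimal length with a constraint on
average curvature, and with prescribed initial and terminal positions and
tangents,'' \emph{Amer. J. Math.}, vol.~79, pp.~497--516, 1957.
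\bibitem{ss} A.~Sadeghi and S.~L. Smith, ``On efficient computation of shortest
Dubins paths through three consecutive points,'' in \emph{IEEE Conf. on Decision
and Control}, 2016. arXiv:1609.06662.
\bibitem{ma} X.~Ma and D.~A. Casta\~n\'on, ``Receding horizon planning for Dubins
traveling salesman problems,'' in \emph{IEEE Conf. on Decision and Control},
2006, pp.~5453--5458.
\bibitem{gkl} X.~Goaoc, H.-S. Kim, and S.~Lazard, ``Bounded-curvature shortest
paths through a sequence of points using convex optimization,'' \emph{SIAM J.
Comput.}, vol.~42, pp.~662--684, 2013.
\bibitem{rk} S.~Rathinam and P.~Khargonekar, ``An approximation algorithm for a
shortest Dubins path problem,'' arXiv:1604.05064, 2016.
\bibitem{cs} Z.~Chen and T.~Shima, ``Shortest Dubins paths through three
points,'' \emph{Automatica}, vol.~105, pp.~368--375, 2019.
\bibitem{pda} G.~Parlangeli, D.~De Palma, and R.~Attanasi, ``A novel approach for
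3PDP and real-time via point path planning of Dubins' vehicles in marine
applications,'' \emph{Control Eng. Practice}, vol.~144, 105814, 2024.
\bibitem{pbf} M.~Piazza, E.~Bertolazzi, and M.~Frego, ``A non-smooth numerical
optimization approach to the three-point Dubins problem (3PDP),''
\emph{Algorithms}, vol.~17, 2024.
\bibitem{bajaj} C.~Bajaj, ``The algebraic degree of geometric optimization
problems,'' \emph{Discrete Comput. Geom.}, vol.~3, pp.~177--191, 1988.
\bibitem{decarufel} J.-L. De Carufel, C.~Grimm, A.~Maheshwari, M.~Owen, and
M.~Smid, ``A note on the unsolvability of the weighted region shortest path
problem,'' arXiv:1305.5209, 2013.
\bibitem{bsbl} X.-N. Bui, P.~Sou\`eres, J.-D. Boissonnat, and J.-P. Laumond,
``The shortest paths synthesis for non-holonomic robots moving forwards,'' INRIA
research report, 1994.
\bibitem{bb} J.-D. Boissonnat and X.-N. Bui, ``Accessibility region for a car
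that only moves forwards along optimal paths,'' INRIA Report RR-2181, 1994.
\bibitem{acgh} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris,
\emph{Geometry of Algebraic Curves, Vol.~I}. Springer, 1985.
\bibitem{vdw} B.~L. van der Waerden, \emph{Algebra, Vol.~I}. Springer, 1991.
\bibitem{khov} A.~Khovanskii, \emph{Topological Galois Theory}. Springer, 2014.
\end{thebibliography}

\end{document}
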